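# Multi-user Pufferfish Privacy with Twins: A Nearly Quadratic Separation from Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much pufferfish privacy can gain over differential privacy in a multi-user system, over all statistical tasks and all mechanisms. If the adversary may assign any presence probability and any data distribution to each user, the two notions are known to coincide. We add one constraint: every user has a *twin*, an independent user with the same data distribution. No entropy is assumed, and different pairs may have unrelated distributions. We construct a task that $n$ users solve under pure pufferfish privacy, while differential privacy, even in approximate form, needs $\Omega(n^2/\log^5 n)$ users. The exponent is optimal: every pufferfish private mechanism becomes differentially private when its $n$ inputs are subsampled from $32n^2$ records. If the adversary also knows all records outside a group of $u$ users, the largest possible saving is a factor $u$, up to logarithms.

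## 1 Introduction

Differential privacy [2] protects a user from an adversary who knows every other record. Pufferfish privacy [3] instead gives the adversary a prior belief from a specified family. One reason to adopt it is the hope that randomness in the data will allow better answers at the same privacy level.

Ding, Lu, Yang and Zhang [1] examined this in a multi-user system, where user $i$ is present with probability $\zeta_i$ and reports a sample from $P_i$. They calibrated Laplace noise for a sum by the transport method of [4, 5], which has since been refined in [6]. For hiding a reported value, they obtained the noise scale of differential privacy, with no dependence on the other users. When all $(\zeta_i,P_i)$ are unrestricted, no mechanism can escape this, because the definition is then equivalent to differential privacy [3].

Gains are known when the priors are assumed to contain enough randomness, as in noiseless, coupled-worlds and statistical privacy [7, 8, 9, 10]. These works assume a specific distribution or a condition such as a lower bound on the variance. They do not determine what can be gained without such assumptions, or how large a gain is possible.

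This paper considers the system of [1] with the users divided into classes. Users in one class share a data distribution, which is otherwise arbitrary and may be a point mass. Following Bun et al. [12], we compare two privacy notions by the number of users they need for the same statistical task.

Our main contributions are as follows.

1. **Classes of size two already give a nearly quadratic separation** (Theorem 1). There is a task that $n$ users solve under pure pufferfish privacy, for every partition without singletons and all four sets of secret pairs in [1]. Differential privacy needs $\Omega(n^2/\log^5 n)$ users, even with budget $\log n$ and additive term $n^{-2}$.
2. **No partition gives more than a quadratic separation** (Theorem 2). Subsampling at rate $1/(32n)$ turns every pufferfish private mechanism into a differentially private one with exactly the same output distribution on random data. Pure privacy remains pure.
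3. **Side information limits the gain** (Corollary 1). If the adversary knows all records outside a group of $u$ users, the factor saved is $O(u)$, and $\Omega(u/\log^5u)$ is attained.

The separating mechanism lets one user decide which features of the other users are examined. An adversary who knew the other records could identify this user. Twins let the mechanism detect priors under which this is possible. The main difficulty is that pure privacy tolerates no exceptional event, however rare. We resolve it with a second branch of the mechanism that ignores the deciding user, yet dominates the first branch at every output and under every admissible prior (Lemma 1).

Several ingredients are standard: exponential weights [14], amplification by subsampling [15], tracing [16], and moment-matching priors built from Chebyshev polynomials [17]. Resampling from an empirical distribution was used in [13] to derive differential privacy from perfect generalization.

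**Organization.** Section 2 reviews the privacy definitions. Section 3 describes the system and its secrets. Section 4 states and proves the results. Appendix A contains two analytic lemmas.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\Delta_a$ for the point mass at $a$. All alphabets are finite. Logarithms are natural unless a base is shown. Asymptotic notation refers to $n\to\infty$ with $\epsilon$ fixed.

## 2 Preliminary

**Differential privacy.** A mechanism $\mathcal A$ is $(\epsilon,\delta)$-differentially private if
$$\Pr(\mathcal A(x')\in E)\le e^{\epsilon}\Pr(\mathcal A(x)\in E)+\delta$$
for every event $E$ and all datasets $x,x'$ that differ in one record.

**Pufferfish privacy.** Fix a family of priors and a set of secret pairs. A mechanism with output $Y$ is $(\epsilon,\delta)$-pufferfish private if
$$\Pr(Y\in E\mid s,\rho)\le e^{\epsilon}\Pr(Y\in E\mid s',\rho)+\delta$$
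for every event $E$, every prior $\rho$ in the family, and every secret pair $(s,s')$ in either order. The *pure* case $\delta=0$ is the definition used in [1, 3].

**Statistical tasks.** A task consists of a family $\mathcal P$ of distributions and a set of correct answers for each $P\in\mathcal P$. A mechanism *solves the task with probability $p$* if, for every $P\in\mathcal P$, its answer on independent samples from $P$ is correct with probability at least $p$.

## 3 Multi-user System

There are $n$ users with independent records $D_i\in\mathcal D\cup\{\perp\}$. User $i$ is absent, written $D_i=\perp$, with probability $1-\zeta_i$. Otherwise $D_i\sim P_i$. A prior is a list $\rho=\{(\zeta_i,P_i):i\in[n]\}$. A mechanism is any randomized function of $(D_1,\dots,D_n)$.

For a public partition $\mathcal C$ of the users into classes, let
$$\Pi(\mathcal C)=\{\rho:\ P_i=P_{i'}\text{ whenever }i,i'\text{ lie in the same class}\}.$$
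The presence probabilities are unrestricted, even within a class. Two users in the same class are called *twins*. A finer partition admits more priors and hence gives a stronger guarantee. Every $\Pi(\mathcal C)$ contains all i.i.d. priors.

### 3.1 Secret

We use the secrets of [1].

| Secret | Meaning |
|---|---|
| $s_{a_i}$ | $D_i=a$ |
| $s_{\perp_i}$ | $D_i=\perp$ |
| $s_{P_i}$ | user $i$ is present and $D_i\sim P_i$ |

A mechanism is *$(\epsilon,\delta)$-pufferfish private on $\mathcal C$* if
$$\Pr(Y\in E\mid D_i=a,\rho)\le e^{\epsilon}\Pr(Y\in E\mid D_i=b,\rho)+\delta \tag{1}$$
for all $\rho\in\Pi(\mathcal C)$, $i\in[n]$, $a,b\in\mathcal D\cup\{\perp\}$ and events $E$.

Conditioning means fixing $D_i$ and drawing the other records from $\rho$. Requiring (1) only for secrets of positive probability gives the same definition, since priors of full support are dense in $\Pi(\mathcal C)$.

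Condition (1) is privacy on the sets $\mathbb S_{a,b}$ and $\mathbb S_{a,\perp}$ of [1]. Averaging over $a$ and $b$ gives privacy on the distributional sets $\mathbb S_{P,\perp}$ and $\mathbb S_{P,Q}$.

## 4 Pufferfish Privacy on Different Partitions

### 4.1 Singleton Classes

**Proposition 1** ([3])**.** *If every class is a singleton, then (1) is equivalent to $(\epsilon,\delta)$-differential privacy over the alphabet $\mathcal D\cup\{\perp\}$.*

Point-mass priors give one direction, and averaging over the other records gives the other.

### 4.2 Classes of Size at Least Two

The equivalence fails once each user has a twin.

**Theorem 1.** *For every $\epsilon\in(0,1]$ there is $\gamma>0$ such that, for all sufficiently large $n$, some task has both of the following properties.*

*(a) For every partition $\mathcal C$ of $[n]$ without singletons, some $(\epsilon,0)$-pufferfish private mechanism on $\mathcal C$ solves the task with probability $0.9$.*

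*(b) If $m\le\gamma n^2/\log^5n$ and $\epsilon'\le\log n$, then no $(\epsilon',\delta')$-differentially private mechanism on $m$ records solves the task with probability greater than $0.51+m\delta'$.*

The proof occupies the rest of this subsection. Set
$$g=\lfloor n/3\rfloor,\qquad s=\lfloor \epsilon g/6000\rfloor-1,\qquad N=4^s,\qquad R=n^6,$$
$$L=\lceil\log_2R\rceil+1,\qquad r=\lceil6\log n\rceil,\qquad \beta=160L/s.$$
We take $n$ large enough that $s\geq 1$ and $2\beta r^2\le1$.

#### 4.2.1 The task

Lemma 4 in Appendix A gives a finitely supported distribution $\nu$ on $\{0\}\cup[1,1+r^2]$ and a function $h:\operatorname{supp}\nu\to\{\pm1\}$ such that
$$\nu(0)\ge\tfrac15,\qquad h(0)=1,\qquad \mathbb E_\nu[h\,q]=0\ \text{ for every polynomial }q\text{ of degree at most }r. \tag{2}$$

An instance consists of an $N\times R$ array $\theta$ with entries in $\operatorname{supp}\nu$, together with signs $z\in\{\pm1\}^N$. A record drawn from $P_{\theta,z}$ has three parts:

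- a *table* $\xi\in\{\pm1\}^{N\times R}$ with independent entries and $\mathbb E\xi_{jk}=-\beta\theta_{jk}$;
- independent uniform *pointers* $\kappa_j\in[R]$, one for each row $j$, independent of the table;
- *labels* $\lambda_j=z_j\,h(\theta_{j\kappa_j})$.

The alphabet $\mathcal D$ consists of all triples $(\xi,\kappa,\lambda)$. The family $\mathcal P$ contains those $P_{\theta,z}$ for which at least one sixth of the entries of $\theta$ are zero. The correct answers are the pairs $(j,z_j)$. Thus the task is to choose any row and report its hidden sign.

#### 4.2.2 The mechanism

A partition without singletons contains $g$ disjoint pairs of twins. Fix such pairs and ignore the other users. The mechanism places a uniformly random ordered selection of $s+1$ of these pairs in positions $0,1,\dots,s$, and runs the following *core*.

Let $X_\ell$ be the two records in position $\ell$. For $\ell\ge1$, let $\xi^\ell$ and $\bar\xi^\ell$ be their tables if both users are present. Otherwise set both tables to zero. Define
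$$w^\ell_{jk}=1+\frac{\xi^\ell_{jk}}{16L}\in\Big[\frac{15}{16},\frac{17}{16}\Big],\qquad v^\ell_{jk}=1+\frac{\xi^\ell_{jk}+\xi^\ell_{jk}\bar\xi^\ell_{jk}}{4}\in\Big[\frac12,\frac32\Big].$$
For $T\subseteq[s]$, define
$$Z_T=\max\Big\{2NR,\ \sum_{j,k}\prod_{\ell\in T}v^\ell_{jk}\Big\},\qquad Z_*=\max_{T\subseteq[s]}Z_T.$$

The core takes one of three branches.

1. *With probability $0.98$:* if the first user in position $0$ is absent, fail. Otherwise read that user's pointers $\kappa$ and labels $\lambda$, and put $\psi_j=\prod_{\ell=1}^s w^\ell_{j\kappa_j}$. Select row $j$ with probability
$$\frac{2NR}{Z_*}\cdot\frac{\psi_j}{\max\{N/7,\ \sum_{j'}\psi_{j'}\}}$$
and output $(j,\lambda_j)$. With the remaining probability, fail.
2. *With probability $0.01$:* put each $\ell\in[s]$ into $T$ independently with probability $1/4$. Select cell $(j,k)$ with probability $Z_T^{-1}\prod_{\ell\in T}v^\ell_{jk}$, and output $j$ with a uniform sign. With the remaining probability, fail.
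3. *With probability $0.01$:* fail.

On failure, the core outputs a uniform element of $[N]\times\{\pm1\}$.

#### 4.2.3 Privacy

Call the law of a pair of records a *twin law* if the records are independent and have a common data distribution. Their presence probabilities may differ.

**Lemma 1.** *Fix $X_0$, and let $X_1,\dots,X_s$ be independent with arbitrary twin laws. Let $f_j$ be the probability that branch 1, once entered, selects row $j$. Let $c_j$ be the probability that branch 2, once entered, selects a cell in row $j$. Then*
$$f_j\le14\,(1/N+c_j).$$

*Proof.* We may assume that the first user in position $0$ is present. Consider the cell $(j,\kappa_j)$ and drop its subscripts. Let $Q_\ell$ be the law of $X_\ell$, and put
$$A=\prod_{\ell=1}^s\mathbb Ew^\ell,\qquad B=\prod_{\ell=1}^s\frac{3+\mathbb Ev^\ell}{4}.$$

We first compare $A$ and $B$. Let $\pi$ be the probability that both users in position $\ell$ are present. Let $\mu$ be the mean of the table entry under their common distribution. Then
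$$\mathbb E[\xi^\ell\bar\xi^\ell]=\pi\mu^2\ge(\pi\mu)^2=(\mathbb E\xi^\ell)^2. \tag{3}$$
With $t=\mathbb E\xi^\ell/16$, this gives
$$\frac{3+\mathbb Ev^\ell}{4}\ge1+t+16t^2\ge e^t\ge(1+t/L)^L=(\mathbb Ew^\ell)^L.$$
Hence $B\ge A^L$. If $A>2$, then $A^{L-1}\ge R$. In all cases, therefore,
$$A\le2+B/R. \tag{4}$$

We next compare the normalizations. Define $\tilde Q_\ell(x)=w^\ell(x)Q_\ell(x)/\mathbb Ew^\ell$. Let $\omega\in(0,1]$ be the expectation of $2NR/Z_*$ under $\prod_\ell\tilde Q_\ell$. Then
$$f_j\le\frac7N\,\mathbb E\Big[\psi_j\,\frac{2NR}{Z_*}\Big]=\frac{7A\omega}{N}. \tag{5}$$

For branch 2, keep only the cell $(j,\kappa_j)$. Since $Z_T$ depends only on $T$ and $(X_\ell)_{\ell\in T}$,
$$c_j\ge\mathbb E\Big[Z_T^{-1}\prod_{\ell\in T}v^\ell\Big]=B\,\mathbb E'[Z_T^{-1}].$$
Under $\mathbb E'$ the positions are independent, and the event "$\ell\in T$ and $X_\ell=x$" has probability $v^\ell(x)Q_\ell(x)/(3+\mathbb Ev^\ell)$. Now
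$$\frac{v^\ell(x)}{3+\mathbb Ev^\ell}\le\frac37<\frac{15}{17}\le\frac{w^\ell(x)}{\mathbb Ew^\ell}.$$
We can therefore realize $\mathbb E'$ as follows. Draw every $X_\ell$ from $\tilde Q_\ell$, and put $\ell$ into $T$ with probability equal to the ratio of the two outer terms at $x=X_\ell$. In this coupling $Z_T\le Z_*$, so
$$c_j\ge\frac{B\omega}{2NR}. \tag{6}$$

Combining (4), (5) and (6) gives
$$f_j\le \frac{14\omega}{N}+\frac{7B\omega}{NR}\le\frac{14}{N}+14c_j.\qquad\square$$

Inequality (3) is the only use of the twin assumption.

**Lemma 2.** *Fix a position, and let the other positions be independent with twin laws. Changing the records in the fixed position changes the probability of each output of the core by a factor at most $3000$.*

*Proof.* Suppose the position is $0$. The quantity $c_j$ does not depend on $X_0$. Branches 2 and 3 give each of the outputs $(j,\pm1)$ probability at least $(1/N+c_j)/200$. By Lemma 1, its probability is at most
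$$f_j+c_j+\frac1{2N}\le15\,(1/N+c_j).$$
The ratio of these bounds is $3000$.

Suppose the position is $\ell\ge1$, and fix all other records. Changing $X_\ell$ changes each product of $v$'s, each $Z_T$, and $Z_*$ by a factor at most $3$. It changes each $\psi_j$ by a factor at most $17/15$. So the probability of producing a given output without failing changes by a factor at most $9$. The probability of producing it by failing always lies between $1/(200N)$ and $1/(2N)$. The total changes by a factor at most $100$, and we average over the other records. $\square$

We now verify (1). Fix $\rho\in\Pi(\mathcal C)$, an event $E$, and a user $i$ in one of the $g$ pairs. That pair is selected with probability $\tau=(s+1)/g\le\epsilon/6000$. Let $G$ be the probability of $E$ given that it is not selected. This does not depend on $D_i$.

Given that the pair is selected, replace it by a uniformly random unselected pair. The result is a uniform selection that avoids it. By Lemma 2, the probability of $E$ before the replacement is at most $3000G$, whatever the value of $D_i$. Thus, for every $a\in\mathcal D\cup\{\perp\}$,
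$$(1-\tau)G\le\Pr(Y\in E\mid D_i=a,\rho)\le(1-\tau+3000\tau)G.$$
The two bounds differ by a factor at most $1+\epsilon\le e^\epsilon$. This proves (1) with $\delta=0$.

#### 4.2.4 Accuracy

Let all records be drawn independently from some $P_{\theta,z}\in\mathcal P$.

Each table entry has mean $\mu\in[-1,0]$, so $\mathbb Ev^\ell_{jk}=1+(\mu+\mu^2)/4\le1$. For fixed $T$, the products $\prod_{\ell\in T}v^\ell_{jk}$ are independent across cells. Each has mean at most $1$ and lies in $[0,(3/2)^s]$, so its variance is at most $(3/2)^s$. Chebyshev's inequality and a union bound over $T$ give
$$\Pr(Z_*>2NR)\le\frac{3^s}{NR}=o(1).$$

Similarly, the $\psi_j$ are independent and lie in $[0,(3/2)^s]$, with
$$\mathbb E[\psi_j\mid\kappa_j]=(1-10\,\theta_{j\kappa_j}/s)^s\le1.$$
At least one sixth of the entries of $\theta$ are zero, so $\sum_j\mathbb E\psi_j\ge N/6$. Chebyshev's inequality gives $\Pr(\sum_j\psi_j<N/7)=o(1)$. Hence branch 1 fails with probability $o(1)$.

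A label $\lambda_j$ can differ from $z_j$ only if $\theta_{j\kappa_j}\ge1$. So branch 1 selects a row with a wrong label with probability at most
$$\frac7N\sum_j\mathbb E\big[\psi_j\mathbf 1\{\theta_{j\kappa_j}\ge1\}\big]\le7e^{-10}.$$
The success probability is at least $0.98\,(1-7e^{-10}-o(1))>0.9$. This proves part (a).

#### 4.2.5 Lower bound for differential privacy

Since $\beta=\Theta(\log n/n)$ and $r=\Theta(\log n)$, we can choose $\gamma\leq 1$ so that $m\le\gamma n^2/\log^5n$ implies
$$2\beta r^2\le e^{-4}\sqrt{r/m}. \tag{7}$$

Draw the entries of $\theta$ independently from $\nu$, and draw $z$ uniformly. By (2), $P_{\theta,z}\in\mathcal P$ with probability $1-o(1)$. Let $D$ consist of $m$ independent records from $P_{\theta,z}$, and write $\kappa^i,\lambda^i$ for the pointers and labels of record $i$. Let $\mathcal A$ be $(\epsilon',\delta')$-differentially private.

Call a cell *extreme* if the sum of its $m$ table entries exceeds $2\sqrt{mr}$ in absolute value. By (7) and Lemma 5 in Appendix A:

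- cells are extreme independently, each with probability at most $e^{-r}\le1/R$;
- in a cell that is not extreme, $\big|\mathbb E[h(\theta_{jk})\mid\text{tables}]\big|\le n^{-6}$.

Let $H_j$ be the number of extreme cells in row $j$. Then $\mathbb Ee^{H_j}\le e^{e-1}$, so Jensen's inequality gives
$$\mathbb E\max_jH_j\le\log N+2\le n.$$

Say that row $j$ *exposes* user $i$ if the cell $(j,\kappa^i_j)$ is extreme, or if $\kappa^i_j=\kappa^{i'}_j$ for some $i'\ne i$. Exposure is always defined with respect to $D$.

*The output row rarely exposes anyone.* Obtain $D^{(i)}$ from $D$ by overwriting the pointers and labels of record $i$ with fixed values. The original vector $\kappa^i$ is uniform and independent of $D^{(i)}$. Hence the row output by $\mathcal A(D^{(i)})$ exposes $i$ with probability at most $(n+m)/R\le2n^{-4}$.

Apply differential privacy for each fixed $D$ and then average. The row output by $\mathcal A(D)$ exposes $i$ with probability at most $2n^{-3}+\delta'$. It therefore exposes some user with probability at most $2/n+m\delta'$.

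*A row that exposes nobody has an unpredictable sign.* Different rows are independent. Given the tables and pointers, $z_j$ is uniform and the entries of $\theta$ are independent of each other and of $z$. If row $j$ exposes nobody, its $m$ pointers lead to distinct cells, none of them extreme. The conditional probability of its labels given $z_j$ is therefore
$$\prod_{i=1}^m\frac{1+z_j\lambda^i_j\eta_i}{2},\qquad \eta_i=\mathbb E\big[h(\theta_{j\kappa^i_j})\mid\text{tables, pointers}\big],\qquad|\eta_i|\le n^{-6}.$$
Since $m\le n^2$, each value of $z_j$ has probability $1/2+O(n^{-4})$ given $D$.

The output of $\mathcal A$ is independent of $z$ given $D$. Its average success probability is thus at most $1/2+o(1)+m\delta'$. Because $P_{\theta,z}\in\mathcal P$ with probability $1-o(1)$, part (b) follows. This completes the proof of Theorem 1. $\square$

**Remark 1.** The task is the same for every partition. The separation that holds when all $n$ users share one distribution therefore persists when each user shares it with only one other.

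### 4.3 Arbitrary Classes

The next theorem shows that the exponent $2$ cannot be improved.

Given a mechanism $\mathcal M$ and an integer $K$, define $\mathcal M_K$ as follows. Its input is a pool of $K|C|$ records from $\mathcal D\cup\{\perp\}$ for each class $C$. It draws the records of the users in $C$ from this pool uniformly without replacement, and runs $\mathcal M$. If each pool consists of independent samples from a law $Q_C$, its output has exactly the law of $\mathcal M$ with the users of each class $C$ drawn from $Q_C$.

**Theorem 2.** *Let $\mathcal M$ be $(\epsilon,\delta)$-pufferfish private on a partition $\mathcal C$ of $[n]$, with $\epsilon\le1$. For every $K\ge32n$, the mechanism $\mathcal M_K$ is $(6/K,\,4\delta/K)$-differentially private. In particular, any task solved by $\mathcal M$ is solved with the same probability under differential privacy with $32n^2$ records.*

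Sampling with replacement produces a prior in $\Pi(\mathcal C)$. We show that repeated draws account for at most about half the probability of any event, so that they can be removed.

**Lemma 3.** *Let $\mathcal M$ be as in Theorem 2, and let the users of each class share a law on $\mathcal D\cup\{\perp\}$. Fix an event $E$ and put $F=\Pr(Y\in E)$. For a class $C$ of size $u$ and any value $a$,*
$$\sum_{\{i,i'\}\subseteq C,\ i\neq i'}\Pr(Y\in E\mid D_i=D_{i'}=a)\le16u^2(F+\delta).$$

*Proof.* Assume $u\ge2$. Replace the law $Q$ of class $C$ by $(1-t)Q+t\Delta_a$, and let $\varphi(t)$ be the resulting probability of $E$. Under this prior, let $A_i$ be the probability of $E$ when $D_i$ is set to $a$. Let $B_i$ be the same probability when $D_i$ is drawn from $Q$. Then
$$\varphi'=\sum_{i\in C}(A_i-B_i),\qquad \varphi=(1-t)B_i+tA_i.$$

By (1), $A_i-B_i\le(e-1)B_i+\delta$. Whenever $A_i\ge B_i$, we also have $B_i\le\varphi$. Hence $\varphi'\le u(e-1)(\varphi+\delta)$, which gives
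$$\varphi(1/u)\le e^{e-1}(F+\delta).$$

At $t=1/u$, the probability that exactly the users $i$ and $i'$ take the component $\Delta_a$ is $u^{-2}(1-1/u)^{u-2}\ge1/(eu^2)$. So the sum in the statement is at most $eu^2\varphi(1/u)$. Finally, $e^e<16$. $\square$

*Proof of Theorem 2.* Fix pools $x$ and an event $E$. Let every user independently draw a uniform index from the pool of its class, and run $\mathcal M$ on the drawn records. Let $F$ be the probability of $E$ in this experiment.

Let $W(x)$ be the probability that $E$ occurs and no index is drawn twice. Then
$$W(x)=p\,\Pr(\mathcal M_K(x)\in E),$$
where $p\ge1-n/(2K)\ge63/64$ is the probability of no repetition and does not depend on $x$.

Two users of class $C$ draw the same index with probability $1/(K|C|)$, and that index is then uniform. A union bound and Lemma 3 give
$$F-W(x)\le\sum_{C\in\mathcal C}\frac{16|C|^2(F+\delta)}{K|C|}=\frac{16n}{K}(F+\delta)\le\frac{F+\delta}{2}.$$
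Thus $F\le2W(x)+\delta$.

Let $x'$ be obtained by changing one entry in the pool of class $C$ to $a$. Draws that avoid this entry contribute equally to $W(x)$ and $W(x')$. Consider the draws without repetition in which user $i$ takes it. All other users then draw entries on which $x$ and $x'$ agree. These draws contribute to $W(x')$ at most
$$\frac{1}{K|C|}\Pr(Y\in E\mid D_i=a)\le\frac{eF+\delta}{K|C|},$$
where the probability refers to the prior defined by $x$ and the inequality follows from (1). Summing over $i\in C$,
$$W(x')\le W(x)+\frac{2eW(x)+(e+1)\delta}{K}.$$
Divide by $p$, and use $2e<6$ and $(e+1)/p<4$. $\square$

**Remark 2.** The subsampling rate is optimal up to a constant depending on $\epsilon$. Let all classes be pairs and let $\mathcal D=[2K+1]$. Output $0$ if every pair holds two distinct elements of $[2K]$, and a fair bit otherwise.

Given any secret, the first case has probability at most $(1-1/(2K))^{n/2-1}$. This is at most $\epsilon/2$ when $K\le(n-2)/(4\log(2/\epsilon))$, so the mechanism is then $(\epsilon,0)$-pufferfish private. Yet $\mathcal M_K$ never outputs $1$ when every pool is $[2K]$. It does so with probability $1/(2K)$ once one entry is changed to $2K+1$.

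**Remark 3.** Pufferfish privacy does not compose in general [11]. Answering queries on disjoint parts of the data, as in [10], would allow $K$ queries on our pools. For $\delta=0$, Theorem 2 and advanced composition [18] allow $\Omega(K^2/\log(1/\delta'))$ adaptively chosen pufferfish private mechanisms, each run on a fresh subsample, under overall $(1,\delta')$-differential privacy.

### 4.4 Side Information

Divide the users into groups of size $u$, each a union of classes. Call a mechanism *groupwise private* if (1) holds within each group for every fixed value of the records outside it.

**Corollary 1.** *(a) For a groupwise private mechanism, the privacy conclusion of Theorem 2 holds for every $K\ge32u$, regardless of the number of groups.*

*(b) Suppose no class is a singleton and $u$ is sufficiently large. A groupwise $(\epsilon,0)$-private mechanism solves a separate instance of a task in each group, each with probability $0.9$. A $(\log u,\delta')$-differentially private mechanism holding $m\le\gamma u^2/\log^5u$ records from a group solves that group's task with probability at most $0.51+m\delta'$.*

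*Proof.* For (a), condition on the draws in all groups except the one containing the changed record. Apply Theorem 2 to that group and average.

For (b), run the mechanism of Theorem 1 independently in each group. For the lower bound, fix the instances of the other groups, regard their records as internal randomness, and apply Theorem 1(b). $\square$

## 5 Conclusion

We determined, up to logarithmic factors, the largest advantage of pufferfish privacy over differential privacy in a multi-user system whose users share distributions within classes. There is none when all classes are singletons. When every user has a twin, $n$ users can do the work of nearly $n^2$, and never of more than $O(n^2)$.

The bounds differ by a factor $\log^5n$, which we have not removed. The separating task is constructed for the proof, and its records have exponential length. It remains open whether a comparable gap holds for records of polynomial length, or when the curator does not know which users are twins.

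## APPENDIX

## A A Sign That Typical Samples Do Not Reveal

**Lemma 4.** *For every $r\ge1$, there are $\nu$ and $h$ as in (2).*

*Proof.* We use Chebyshev's extremal property [19]. If a real polynomial of degree at most $r$ is bounded by $1$ on $[-1,1]$, then its absolute value at a real point $x$ with $|x|\ge1$ is at most $\cosh(r\operatorname{arccosh}|x|)$.

Map $I=[1,1+r^2]$ affinely onto $[-1,1]$. The point $0$ goes to a point of absolute value $1+2/r^2\le\cosh(2/r)$. Hence every polynomial $q$ of degree at most $r$ satisfies
$$|q(0)|\le\cosh(2)\max_I|q|\le4\max_I|q|.$$

By the separating hyperplane theorem, the functional $q\mapsto q(0)$ lies in the compact convex hull of the functionals $q\mapsto\pm4q(t)$, $t\in I$. So there is a finitely supported signed measure $\sigma$ on $I$, of total variation $\|\sigma\|\le4$, with $\int q\,d\sigma=q(0)$ for all such $q$.

Take $\nu=(\Delta_0+|\sigma|)/(1+\|\sigma\|)$. Set $h(0)=1$, and $h=-\operatorname{sign}\sigma$ on the support of $\sigma$. Then $h\nu$ is proportional to $\Delta_0-\sigma$, which proves (2). $\square$

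**Lemma 5.** *Assume $2\beta r^2\le1$ and (7). Let $\theta\sim\nu$. Given $\theta$, let $\xi_1,\dots,\xi_m$ be independent signs with mean $-\beta\theta$, and put $S=\sum_i\xi_i$. Then $\Pr(|S|>2\sqrt{mr})\le e^{-r}$. Moreover, whenever $|S|\le2\sqrt{mr}$,*
$$\big|\mathbb E[h(\theta)\mid\xi_1,\dots,\xi_m]\big|\le e^{-r}.$$

*Proof.* On the support of $\nu$ we have $0\le\beta\theta\le e^{-4}\sqrt{r/m}$. So $|\mathbb E[S\mid\theta]|\le e^{-4}\sqrt{mr}$, and Hoeffding's inequality gives
$$\Pr(|S|>2\sqrt{mr})\le2\exp\big(-(2-e^{-4})^2r/2\big)\le e^{-r}.$$

Let $\Lambda(\alpha)=\prod_i(1-\alpha\xi_i)$. By Bayes' rule,
$$\mathbb E[h(\theta)\mid\xi_1,\dots,\xi_m]=\frac{\mathbb E_\nu[h(\theta)\Lambda(\beta\theta)]}{\mathbb E_\nu[\Lambda(\beta\theta)]}.$$
The denominator is at least $\nu(0)\Lambda(0)\ge1/5$.

Suppose $|S|\le2\sqrt{mr}$. Every complex $t$ satisfies $|1+t|\le\exp(\operatorname{Re}t+|t|^2/2)$. On the circle $|\alpha|=\sqrt{r/m}$ we therefore have
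$$|\Lambda(\alpha)|\le\exp\big(|\alpha||S|+m|\alpha|^2/2\big)\le e^{5r/2}.$$

By Cauchy's estimates, on the disc $|\alpha|\le e^{-4}\sqrt{r/m}$ the function $\Lambda$ differs from its Taylor polynomial of degree $r$ by at most
$$e^{5r/2}\sum_{k>r}e^{-4k}\le e^{-r}/5.$$
By (2), the Taylor polynomial contributes nothing to the numerator. So the numerator is at most $e^{-r}/5$ in absolute value. $\square$

## References

[1] N. Ding, S. Lu, W. Yang, Z. Zhang. Multi-user pufferfish privacy. arXiv:2512.18632, 2025.

[2] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

[3] D. Kifer, A. Machanavajjhala. Pufferfish: A framework for mathematical privacy definitions. *ACM Trans. Database Syst.* 39(1), 2014.

[4] S. Song, Y. Wang, K. Chaudhuri. Pufferfish privacy mechanisms for correlated data. SIGMOD, 2017.

[5] N. Ding. Kantorovich mechanism for pufferfish privacy. AISTATS, 2022.

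[6] W. Yang, N. Ding, Z. Zhang, et al. Noise reduction for pufferfish privacy: A practical noise calibration method. arXiv:2601.06385, 2026.

[7] R. Bhaskar, A. Bhowmick, V. Goyal, S. Laxman, A. Thakurta. Noiseless database privacy. ASIACRYPT, 2011.

[8] R. Bassily, A. Groce, J. Katz, A. Smith. Coupled-worlds privacy: Exploiting adversarial uncertainty in statistical data privacy. FOCS, 2013.

[9] K. Grining, M. Klonowski. Towards extending noiseless privacy: Dependent data and more practical approach. arXiv:1605.07956, 2016.

[10] D. Breutigam, R. Reischuk. Parallel composition for statistical privacy. arXiv:2602.09627, 2026.

[11] J. Bai, G. He, X. Gu, D. Kifer, K. Maeng. Composition for pufferfish privacy. arXiv:2602.02718, 2026.

[12] M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, J. Sorrell. Stability is stable: Connections between replicability, privacy, and adaptive generalization. STOC, 2023.

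[13] R. Cummings, K. Ligett, K. Nissim, A. Roth, Z. S. Wu. Adaptive learning with robust generalization guarantees. COLT, 2016.

[14] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

[15] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? *SIAM J. Comput.* 40(3), 2011.

[16] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.

[17] Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47(2), 2019.

[18] C. Dwork, G. Rothblum, S. Vadhan. Boosting and differential privacy. FOCS, 2010.

[19] T. J. Rivlin. *Chebyshev Polynomials*, 2nd edition. Wiley, 1990.
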